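# Variance-Reduced and Projection-Free Optimization without Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction makes the cost of minimizing an average of $n$ functions additive in $n$ and the condition number $\mu$. When $\mu$ is large, one falls back on conjugate gradients or cutting planes, which use about $nd$ stochastic gradients in dimension $d$. We show that $n$ and $d$ can be made additive too. A sum of $n$ positive semidefinite matrices of arbitrary ranks can be spectrally approximated from $\tilde O(n+d)$ matrix-vector products with its individual terms, whatever its conditioning. This yields a projection-free method for quadratic objectives, and for objectives with stable Hessians, in which both the stochastic gradients and the linear optimizations are polylogarithmic in $1/\epsilon$. We also prove lower bounds for all randomized algorithms. Together, the results determine the complexity of quadratic finite sums, up to powers of $\ln(nd)$, as
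$$n\min\{d,\ln\tfrac1\epsilon\}+\min\{d,\sqrt{n\mu}\,\ln\tfrac1\epsilon\}.$$

## 1 Introduction

This paper studies the finite-sum problem
$$\min_{w\in\Omega} f(w)=\min_{w\in\Omega}\frac1n\sum_{i=1}^n f_i(w),\qquad \Omega\subset\mathbb R^d,$$
where $n$ is large and $\Omega$ is accessed through linear optimization. Hazan and Luo (2016) brought variance reduction to this setting. For strongly convex $f$ with condition number $\mu$, their algorithm STORC uses $O((n+\mu^2)\ln\frac1\epsilon)$ gradients of individual terms and $O(\frac1\epsilon)$ linear optimizations. They asked whether $\mu^2$ can be lowered to $\mu$, and whether the second count can be made logarithmic.

Even with projections, the fastest variance-reduced methods pay $\sqrt{n\mu}$ gradients, and $\mu$ can be huge or infinite. Conjugate gradients and cutting planes are insensitive to $\mu$, but they take about $d$ steps and read all $n$ terms in each.

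This leads to our question: *can variance reduction do for the dimension what it does for the condition number, and turn $nd$ into $n+d$?* We prove that it can for quadratics, and more generally for objectives whose Hessian is $s$-stable (Section 2). Table 1 summarizes the gain.

| | earlier techniques | **this work** |
|---|---|---|
| Quadratic | $\min\{nd,\ n+d^2\}$ | $n+d$ |
| $s$-stable Hessian | $\min\{nd,\ s(n+d^2)\}$ | $s(n+d)$ |

*Table 1: Stochastic gradients needed for high accuracy with no bound on $\mu$. Logarithmic factors are omitted.*

There are three main results.

- **Theorem 1** approximates a sum of $n$ black-box positive semidefinite matrices using $\tilde O(n+d)$ products with single terms and $\tilde O(nd+d^\omega)$ further arithmetic. For $n\ge d$, a Newton step on any twice differentiable convex finite sum therefore takes polylogarithmically many passes over the data.
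- **Theorem 2** turns this into a projection-free algorithm. For quadratics, it uses $\tilde O(n+d)+O(n\ln\frac1\epsilon)$ stochastic gradients and $O(\min\{\frac1\epsilon,\,d\ln^2\frac1\epsilon\})$ linear optimizations.
- **Theorem 3** determines the randomized complexity of quadratic finite sums in all four parameters $n,d,\mu,\epsilon$.

The obstacle is that about $d$ terms may matter, and reading one term completely takes $d$ products. Our algorithm reads each term only to a random depth. The unread part of a term shrinks in spectral norm as the depth grows, so deep reads can be made rare without creating much variance.

Section 2 gives the setting and earlier work. Sections 3 and 4 present the two algorithms, Section 5 proves the lower bounds, and Section 6 contains deferred proofs.

## 2 Preliminary and Related Work

Each $f_i$ is convex, twice continuously differentiable and $L$-smooth on $\mathbb R^d$. The set $\Omega$ is convex and compact with diameter $D$. We let $w^*$ be a minimizer and $G$ a bound on $\|\nabla f\|$ over $\Omega$. If $f$ is $\alpha$-strongly convex, then $\mu=L/\alpha$.

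A *stochastic gradient* is $\nabla f_i(w)$ for an index and a point chosen by the algorithm. An exact gradient counts as $n$ of these. A *linear optimization* returns a minimizer over $\Omega$ of a given linear function. We work in exact real arithmetic, and $\omega>2$ denotes an achievable exponent of matrix multiplication. The notation $\tilde O$ hides powers of $\ln(3nd/\delta)$, where $\delta$ is the failure probability.

Given positive semidefinite (PSD) matrices $A_1,\dots,A_n$, a *product* is a query $(i,z)\mapsto A_iz$. We will take $A_i=\frac1n\nabla^2f_i(w)$. For a quadratic, $A_iz=\frac1n(\nabla f_i(z)-\nabla f_i(0))$, so products and stochastic gradients are interchangeable. Appendix A shows that gradients also suffice whenever the $f_i$ have Lipschitz Hessians, at a query cost independent of the Lipschitz constant.

For $s\ge1$, we call $f$ *$s$-stable* if
$$\tfrac12\nabla^2f(w)\preceq\nabla^2f(w+t(v-w))\preceq2\nabla^2f(w)\qquad\text{for all }w,v\in\Omega,\ t\in[0,1/s].\tag{1}$$
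This condition is affine invariant and concerns only the average $f$. Every convex quadratic is $1$-stable.

For $A\succeq0$ and $B\succ0$, the *effective dimension* of $A$ relative to $B$ is
$$\operatorname{ed}(A,B)=\operatorname{tr}\big(A(A+B)^{-1}\big)\le d .$$
It is nondecreasing in $A$ and nonincreasing in $B$.

We use three standard concentration bounds.

- **(F1)** (Koltchinskii and Lounici, 2017.) There is an absolute constant $c_0\ge1$ with the following property. If $0\preceq\Sigma\preceq I$, $t\ge1$ and $k\ge c_0\max\{\operatorname{tr}\Sigma,t\}$, then the empirical second moment of $k$ independent $N(0,\Sigma)$ vectors is within $\frac12$ of $\Sigma$ in spectral norm, with probability at least $1-e^{-t}$.
- **(F2)** (Roosta-Khorasani and Ascher, 2015.) If $R\succeq0$ and $g_1,\dots,g_q$ are independent standard Gaussian vectors, then $\frac1q\sum_a g_a^\top Rg_a\in[\frac12\operatorname{tr}R,\frac32\operatorname{tr}R]$ with probability at least $1-2e^{-q/32}$.
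- **(F3)** (Matrix Bernstein inequality; Tropp, 2012.) If the $X_i$ are independent, $0\preceq X_i\preceq bI$, $\sum_i\mathbb EX_i\preceq I$ and $\xi\le1$, then $\|\sum_i(X_i-\mathbb EX_i)\|\le\xi$ with probability at least $1-2d\,e^{-\xi^2/(3b)}$.

### 2.1 Example Application: Multiclass and Structured Prediction

Consider the log-linear loss
$$f_i(w)=\ln\sum_y\exp\big(w^\top\phi_i(y)\big),$$
and let $p_w(y)\propto\exp(w^\top\phi_i(y))$. Its Hessian satisfies
$$u^\top\nabla^2f_i(w)u=\min_c\sum_yp_w(y)\big(u^\top\phi_i(y)-c\big)^2 .$$
Suppose that $|(v-w)^\top(\phi_i(y)-\phi_i(y'))|\le\Gamma$ for all $v,w\in\Omega$ and all $i,y,y'$. Moving from $w$ to $w+t(v-w)$ changes each probability, and hence the Hessian, by a factor of at most $e^{t\Gamma}$. Thus (1) holds with $s=\max\{1,\Gamma/\ln2\}$.

The multiclass problem of Hazan and Luo is a special case. For unit-norm examples and a trace-norm ball of radius $\varrho$, we have $\Gamma\le3\varrho$, although the loss is not strongly convex. Conditional random fields are another case. Their label sets are exponentially large and each Hessian may have full rank, but products remain cheap through automatic differentiation. This is the situation in which a black-box method is most useful.

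### 2.2 Detailed Efficiency Comparisons

| Algorithm | Extra conditions | Stochastic gradients | Linear optimizations |
|---|---|---|---|
| STORC | strongly convex | $n+\mu^2$ | $LD^2/\epsilon$ |
| Accelerated variance reduction | strongly convex | $n+\sqrt{n\mu}$ | uses projections |
| Conjugate gradients | quadratic | $n\min\{d,\sqrt\mu\}$ | unconstrained |
| Cutting planes | none | $nd$ | $\operatorname{poly}(d)$ |
| **This work** | quadratic | $n+d$ | $\min\{d,\ LD^2/\epsilon\}$ |
| **This work** | $s$-stable | $s(n+d)$ | $\min\{sd,\ s+LD^2/\epsilon\}$ |

*Table 2: Oracle calls, with logarithmic factors omitted. In our gradient bounds, $d$ can be replaced by an effective dimension.*

**First-order methods.** SVRG (Johnson and Zhang, 2013) has cost $n+\mu$, and its accelerated versions have cost $n+\sqrt{n\mu}$ (Allen-Zhu, 2017; Lan, Li and Zhou, 2019). Dong et al. (2022) remove the condition number with about $\sum_id_i$ gradients when $f_i$ depends on $d_i$ coordinates. For general terms this is again $nd$.

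**Sampling and sketching.** If the Hessians of the terms have rank one or come with explicit factors, row sampling gives fast Newton steps (Cohen et al., 2015; Xu et al., 2016; Agarwal, Bullins and Hazan, 2017). A product oracle does not supply such factors. A general PSD sum can be approximated by about $d$ of its terms (de Carli Silva, Harvey and Sato, 2016), and reading those terms takes $d^2$ products. This is the source of $n+d^2$ in Table 1. Nyström preconditioning (Frangella, Tropp and Udell, 2023) needs only about as many products as the effective dimension, but each is a product with the whole sum and costs $n$.

**Lower bounds.** Known bounds of order $n+\sqrt{n\mu}$ for quadratic sums restrict the algorithm to be deterministic, to stay in a linear span, or to be oblivious (Agarwal and Bottou, 2015; Lan and Zhou, 2018; Arjevani and Shamir, 2016). Woodworth and Srebro (2016) cover all randomized algorithms, using non-quadratic functions in a much larger dimension. For a single quadratic, unrestricted bounds were proved by Braverman et al. (2020), Dereziński, Epperly and Meyer (2026), and Shamir (2026).

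**Linear optimizations.** It is classical that cutting planes give a number of linear optimizations logarithmic in $1/\epsilon$ (Grötschel, Lovász and Schrijver, 1988; Nemirovski, Onn and Rothblum, 2010; see also arXiv:2612.41315). Our contribution is to obtain such a count together with the gradient bound above.

### 2.3 Variance-Reduced Stochastic Hessians

For $A\succeq0$ and $Z\in\mathbb R^{d\times k}$, the *Nyström approximation*
$$A\langle Z\rangle=AZ(Z^\top AZ)^+Z^\top A$$
is computable from $k$ products. It equals $A^{1/2}PA^{1/2}$, where $P$ is the orthogonal projection onto the range of $A^{1/2}Z$. Consequently,
$$x^\top(A-A\langle Z\rangle)x=\min_{y\in\operatorname{range}Z}(x-y)^\top A(x-y).\tag{2}$$
By (2), the residual $A-A\langle Z\rangle$ is PSD, decreases when columns are added, and vanishes when $Z$ has rank $d$. Also, the residual of $A$ for $[Z,Z']$ is the residual of $A-A\langle Z\rangle$ for $Z'$.

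Take nested matrices $Z_0,\dots,Z_J$, where $Z_0$ is empty and $Z_J$ has rank $d$. Given probabilities $p_0\ge\dots\ge p_{J-1}>0$ and $U$ uniform on $(0,1)$, define
$$\hat A=\sum_{j=0}^{J-1}\frac{\mathbf 1[U<p_j]}{p_j}\big(A\langle Z_{j+1}\rangle-A\langle Z_j\rangle\big).\tag{3}$$
Then $\hat A\succeq0$ and $\mathbb E\hat A=A$. Random truncation of a telescoping sum is a standard simulation device, known as Russian roulette (see Rhee and Glynn, 2015). Removing a low-rank part before sampling is also the idea behind Hutch++ (Meyer et al., 2021).

The $j$th increment in (3) is dominated by the $j$th residual. The following standard type of bound (compare Halko, Martinsson and Tropp, 2011) controls the residuals. We prove it in Section 6.

**Lemma 1.** *Let $M\succeq0$, $\theta>0$ and $t\ge1$. Let $Z$ be a $d\times k$ standard Gaussian matrix with $k\ge c_0\max\{\operatorname{ed}(M,\theta I),t\}$. Then $\|M-M\langle Z\rangle\|\le\theta$ with probability at least $1-e^{-t}$.*

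In particular, the residual after $k$ products has norm $O(\operatorname{tr}M/k)$. We can therefore continue past depth $k$ with probability about $\operatorname{tr}M/k$. Each doubling of the depth then costs about $\operatorname{tr}M$ products in expectation. In suitable coordinates, these traces add up to about $d$ over all $n$ terms.

## 3 Roulette Nyström Approximation

Our first algorithm applies (3) to every term and sets the probabilities from estimated traces. It obtains suitable coordinates from an approximation of a random half of the terms, following the repeated halving of Cohen et al. (2015).

> **Algorithm 1: Roulette Nyström**
>
> **Input:** products with $A_1,\dots,A_n$, a number $\lambda>0$, and parameters $q,\eta,k_0,\dots,k_J$.
>
> 1. Put the terms in uniformly random order. Set $B_0=\lambda I$ and $n_t=\min\{2^t-1,n\}$.
> 2. For $t=1,\dots,T=\lceil\log_2(n+1)\rceil$:
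>    - Draw $z_1,\dots,z_d,y_1,\dots,y_q$ independently from $N(0,B_{t-1}^{-1})$. Let $Z_j=[z_1,\dots,z_{k_j}]$.
>    - For each $i\le n_t$, query $A_iy_1,\dots,A_iy_q$, draw $U_i$ uniformly from $(0,1)$, and set $\hat A_i=0$ and $p_{-1}=1$. Then, for $j=0,\dots,J-1$:
>      - Compute $\tau_j=\frac1q\sum_a y_a^\top(A_i-A_i\langle Z_j\rangle)y_a$.
>      - Set $\beta_j=2\tau_0$ if $j=0$, and $\beta_j=4c_0\tau_{j-1}/k_j$ otherwise.
>      - Set $p_j=\min\{p_{j-1},\beta_j/\eta\}$. If $U_i\ge p_j$, move to the next term.
>      - Query the new columns of $A_iZ_{j+1}$, and add $(A_i\langle Z_{j+1}\rangle-A_i\langle Z_j\rangle)/p_j$ to $\hat A_i$.
>    - Set $B_t=\lambda I+\sum_{i\le n_t}\hat A_i$.
> 3. Return $B=B_T$.

**Theorem 1.** *Let $A=\sum_iA_i$ with all $A_i\succeq0$. Let $H=A+\lambda I$ and $d_\lambda=\operatorname{ed}(A,\lambda I)\le d$. For $\xi\in(0,\frac12]$ and $\delta\in(0,1)$, choose*
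$$\ell=8\ln\frac{3nd}\delta,\qquad q=\lceil32c_0\ell\rceil,\qquad k_0=0,\quad k_j=\min\{2^jq,d\},\qquad \eta=\frac{\xi^2}{5J\ell},$$
*where $J$ is the first index with $k_J=d$. With probability at least $1-\delta$, Algorithm 1 returns $B$ with*
$$(1-\xi)H\preceq B\preceq(1+\xi)H.\tag{4}$$
*In expectation it uses $O(n\ell+d_\lambda\ell^4/\xi^2)$ products and $\tilde O(nd+d^\omega/\xi^2)$ further arithmetic operations. The products can be issued in $O(\ell^2)$ parallel rounds.*

These bounds do not involve the condition number, even through a logarithm. We record the consequence for linear systems before giving the proof.

**Corollary 1.** *With probability at least $1-\delta$, the system $Hx=b$ can be solved to relative error $\epsilon$ in the energy norm using $O(n\ell+d_\lambda\ell^4+n\ln\frac1\epsilon)$ products in expectation. The same holds for $Ax=b$ if $A\succeq\lambda I$.*

*Proof.* Take $\xi=\frac12$, and let $S$ be the matrix of the system. In both cases $\frac12H\preceq S\preceq H$, so by (4) the eigenvalues of $\frac12B^{-1}S$ lie in $[\frac16,1]$. The step $x\leftarrow x-\frac12B^{-1}(Sx-b)$ therefore contracts the error by a factor of $\frac56$ in the $S$-norm. Each step takes $n$ products. ∎

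To prove Theorem 1, we first analyze one round. Call the products with $z_1,\dots,z_d$ *deep*.

**Lemma 2.** *Let $H_t=\lambda I+\sum_{i\le n_t}A_i$. Condition on everything before round $t$, and suppose that $0\prec B_{t-1}\preceq\frac32H_t$. Then $(1-\xi)H_t\preceq B_t\preceq(1+\xi)H_t$ except with probability $(4nJ+2d)e^{-\ell}$. The expected number of deep products in the round is at most*
$$1+O(\ell^3/\xi^2)\sum_{i\le n_t}\operatorname{ed}(A_i,B_{t-1}).$$

The proof is in Section 6.

*Proof of Theorem 1.* We have $B_0=H_0$. If $B_{t-1}$ is within a factor $1\pm\xi$ of $H_{t-1}$, then $B_{t-1}\preceq\frac32H_t$ and Lemma 2 applies. Since $T\le n$ and $J\le d$, all rounds succeed except with probability $6n^2de^{-\ell}\le\delta/(nd)^6$. This proves (4).

There are $q\sum_tn_t\le3nq$ products with the vectors $y_a$. There are never more than $n^2d$ deep products, so rounds that follow a failure contribute $O(1)$ to the expectation.

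After a successful round $t-1$, we have $B_{t-1}+A_i\succeq\frac12(H_{t-1}+A_i)$. Hence $\operatorname{ed}(A_i,B_{t-1})\le2\operatorname{ed}(A_i,H_{t-1})$. Write $m=n_{t-1}$. The old terms satisfy
$$\sum_{i\le m}\operatorname{ed}(A_i,H_{t-1})\le\sum_{i\le m}\operatorname{tr}(A_iH_{t-1}^{-1})=\operatorname{ed}\Big(\sum_{i\le m}A_i,\lambda I\Big)\le d_\lambda .$$
For a position $i>m$, condition on the set of the $m+1$ terms in positions $1,\dots,m,i$, and let $A'$ be their sum. Each of these terms is equally likely to be in position $i$. Therefore
$$\mathbb E\operatorname{ed}(A_i,H_{t-1})=\mathbb E\operatorname{tr}\big(A_i(A'+\lambda I)^{-1}\big)=\frac{\mathbb E\operatorname{ed}(A',\lambda I)}{m+1}\le\frac{d_\lambda}{m+1}.$$
Round $t$ has at most $m+1$ such positions. By Lemma 2, it makes $O(1+d_\lambda\ell^3/\xi^2)$ deep products in expectation. Summing over $T=O(\ell)$ rounds gives the product count. The terms within a round can be processed in parallel, which gives at most $T(J+1)=O(\ell^2)$ rounds of queries.

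It remains to count arithmetic. Factoring $B_{t-1}$ and drawing the shared Gaussian vectors takes $\tilde O(d^\omega)$ operations. Computing $\tau_0$ takes $O(qd)$ per term. A term with $k$ deep products takes a further $\tilde O(dk^{\omega-1})\le\tilde O(kd^{\omega-1})$ operations if its Nyström matrices are kept in factored form. Here any generalized inverse of $Z^\top A_iZ$ can replace the pseudoinverse, and one can be found in time $O(k^\omega)$ (Ibarra, Moran and Hui, 1982). If the round makes $N$ deep products in all, then $B_t$ is formed by one matrix product of inner dimension $O(N)$, in time $O((N+d)d^{\omega-1})$. Taking expectations finishes the proof. ∎

## 4 Preconditioned Conditional Gradient Sliding

Like STORC and conditional gradient sliding (Lan and Zhou, 2016), our second algorithm solves a quadratic subproblem using only linear optimizations. The quadratic term now comes from Algorithm 1. The outer iteration is a damped Newton step, and its analysis follows ideas of Karimireddy, Stich and Jaggi (2018) and Doikov and Nesterov (2020). Carderera and Pokutta (2020) also combine Newton steps with sliding.

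> **Algorithm 2: Preconditioned Conditional Gradient Sliding**
>
> **Input:** the objective $f$ and parameters $\gamma,\lambda,E_k,K$.
>
> 1. Pick any $x\in\Omega$, and let $w_0$ minimize $\nabla f(x)^\top w$ over $\Omega$.
> 2. For $k=0,\dots,K-1$:
>    - Compute $\nabla f(w_k)$.
>    - Obtain $B$ from Algorithm 1 with $A_i=\frac1n\nabla^2f_i(w_k)$, $\xi=\frac12$ and failure probability $\delta/K$.
>    - Let $g_k(v)=\nabla f(w_k)^\top(v-w_k)+2\gamma(v-w_k)^\top B(v-w_k)$.
>    - Using linear optimizations, find $v_k\in\Omega$ with $g_k(v_k)\le\min_\Omega g_k+E_k/48$.
>    - Set $w_{k+1}=(1-\gamma)w_k+\gamma v_k$.

**Theorem 2.** *Let $f$ be $s$-stable and let $0<\epsilon<LD^2/2$. Choose*
$$\gamma=\frac1s,\qquad\lambda=\frac\epsilon{D^2},\qquad E_k=\frac{LD^2}2\Big(1-\frac\gamma{24}\Big)^k,$$
*and let $K=O(s\ln\frac{LD^2}\epsilon)$ be the first index with $E_K\le\epsilon$. With probability at least $1-\delta$, Algorithm 2 ensures $f(w_K)-f(w^*)\le\epsilon$. It uses*
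$$O\Big(\min\Big\{K+\frac{LD^2}\epsilon,\ \ Kd\ln\frac{s(LD^2+GD)}\epsilon\Big\}\Big)$$
*linear optimizations. Its expected number of stochastic gradients and products is $O\big(K(n+\bar d)\ln^4\frac{3ndK}\delta\big)$, where $\bar d=\max_{w\in\Omega}\operatorname{ed}(\nabla^2f(w),\lambda I)\le d$.*

**Corollary 2.** *For convex quadratic $f_i$, accuracy $\epsilon$ is reached with $\tilde O(n+\bar d)+O(n\ln\frac{LD^2}\epsilon)$ stochastic gradients in expectation and $O(\min\{\frac{LD^2}\epsilon,\ d\ln^2\frac{LD^2+GD}\epsilon\})$ linear optimizations.*

*Proof.* Here $s=1$ and the Hessian is constant, so Algorithm 1 needs to run only once. ∎

For quadratics, this addresses both questions of Hazan and Luo. The condition number disappears, and the number of linear optimizations is polylogarithmic in $1/\epsilon$. The factor $d$ in that number is unavoidable for methods that output convex combinations of oracle answers, since these need $\Omega(\min\{d,LD^2/\epsilon\})$ calls on the simplex (Jaggi, 2013).

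For the subproblem we use the following known fact, proved in Appendix B for completeness.

**Lemma 3.** *Let $\mathcal K\subset\mathbb R^d$ be convex, compact and contained in the ball of radius $r$ about the origin. For $0<\zeta<r^2$, one can find $v\in\mathcal K$ with $\|v\|^2\le\min_{u\in\mathcal K}\|u\|^2+\zeta$ using $O(d\ln(4r^2/\zeta))$ linear optimizations.*

*Proof of Theorem 2.* Assume that every call to Algorithm 1 succeeds. We show by induction that $\Delta_k:=f(w_k)-f(w^*)\le E_k$. Smoothness, the choice of $w_0$ and convexity give
$$f(w_0)\le f(x)+\nabla f(x)^\top(w^*-x)+\tfrac12LD^2\le f(w^*)+E_0 .$$

Fix $k<K$ and write $A=\nabla^2f(w_k)$. By (1) and $A\preceq2B$,
$$f(w_{k+1})\le f(w_k)+\gamma\nabla f(w_k)^\top(v_k-w_k)+\gamma^2(v_k-w_k)^\top A(v_k-w_k)\le f(w_k)+\gamma g_k(v_k).$$
Let $u=w^*-w_k$. Apply Taylor's formula, using (1) on $[0,\gamma]$ and convexity on $[\gamma,1]$:
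$$-\Delta_k=\nabla f(w_k)^\top u+\int_0^1(1-t)\,u^\top\nabla^2f(w_k+tu)u\,dt\ \ge\ \nabla f(w_k)^\top u+\frac\gamma4u^\top Au .$$
The point $w_k+u/12$ is feasible, and $B\preceq\frac32(A+\lambda I)$. Hence
$$\min_\Omega g_k\le\frac1{12}\Big(\nabla f(w_k)^\top u+\frac\gamma4u^\top Au\Big)+\frac{\gamma\lambda D^2}{48}\le-\frac{\Delta_k}{12}+\frac\epsilon{48}.$$
Since $\epsilon<E_k$, we obtain $\Delta_{k+1}\le(1-\frac\gamma{12})\Delta_k+\frac\gamma{24}E_k\le E_{k+1}$. This completes the induction. The gradient count follows from Theorem 1.

We can solve the subproblems in either of two ways, running the solver for the number of steps stated.

First, $g_k$ is $9\gamma L$-smooth because $\lambda\le L/2$. Standard Frank–Wolfe therefore needs $O(1+\gamma LD^2/E_k)$ steps (Jaggi, 2013). As $\sum_{k<K}1/E_k\le24/(\gamma\epsilon)$, the total is $O(K+LD^2/\epsilon)$.

Second, up to an additive constant, $g_k(v)=\|(2\gamma B)^{1/2}(v-c)\|^2$ with $c=w_k-B^{-1}\nabla f(w_k)/(4\gamma)$. Apply Lemma 3 to $\mathcal K=(2\gamma B)^{1/2}(\Omega-c)$. Since $B\succeq\frac\lambda2I$, we may take $r^2=O(LD^2+sG^2D^2/\epsilon)$. This gives the second bound. ∎

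## 5 Lower Bounds

Consider unconstrained instances in which the $f_i$ are convex $L$-smooth quadratics and $f$ is $\alpha$-strongly convex, with $L$ and $\alpha$ known and $L/\alpha\le\mu$. An algorithm *succeeds* if its output satisfies
$$f(w)-f(w^*)\le\epsilon\,(f(0)-f(w^*)).$$
Let $Q(n,d,\mu,\epsilon)$ be the least worst-case expected number of stochastic gradients among randomized algorithms that succeed with probability at least $2/3$ on every instance. The lower bounds also apply with linear optimizations or projections, since $\Omega$ can be a large known ball.

**Theorem 3.** *There are absolute constants $c,C,\mu_0,\epsilon_0>0$ such that for all $n,d\ge1$, $\mu\ge\mu_0$ and $0<\epsilon\le\epsilon_0$,*
$$\frac{c\,\Psi}{\ln(3nd)}\le Q(n,d,\mu,\epsilon)\le C\,\Psi\ln^4(3nd),$$
*where*
$$\Psi=n\min\{d,\Lambda\}+\min\{d,\sqrt{n\mu}\,\Lambda\},\qquad\Lambda=\ln\tfrac1\epsilon .$$

Thus ill-conditioning never costs more than about $d$ additional stochastic gradients. On the other hand, an exact solution still requires about $nd$.

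The hard instances use Wishart matrices, as in Braverman et al. (2020). For $k\ge20$ and $0\le m\le k$, let $W=XX^\top$, where $X$ is a $k\times(k+m)$ standard Gaussian matrix. Fix a unit vector $b\in\mathbb R^k$. Call $W$ *regular* if
$$\frac{(m+1)^2}{C_1k}I\preceq W\preceq C_1kI\qquad\text{and}\qquad b^\top W^{-1}b\le\frac{C_1}{m+1}.$$
For a large absolute constant $C_1$, this has probability at least $0.99$, by three standard facts:

- $\mathbb E\|X\|\le\sqrt k+\sqrt{k+m}$;
- $1/(b^\top W^{-1}b)$ has the distribution $\chi^2_{m+1}$;
- $\Pr\big[\sigma_{\min}(X)\le\frac{m+1}{et\sqrt{k+m}}\big]\le1/t$ for $t\ge1$ (Chen and Dongarra, 2005).

**Lemma 4.** *Let $\varphi(x)=\frac12x^\top(W+P)x-b^\top x$ for a fixed known $P\succeq0$. Suppose that an algorithm makes at most $k/4$ products with $W$ and outputs $\hat x$. Let $\mathrm{err}=\varphi(\hat x)-\min\varphi$.*

*(a) If $P=0$, then $\Pr\big[\mathrm{err}\le\frac{e^{-m-5}}{200(m+1)}\big]\le0.01$.*

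*(b) If $m=k$ and $P$ is a sum of $n-1$ regular matrices, then for an absolute constant $C_2\ge3$,*
$$\Pr\big[W\text{ is regular and }\mathrm{err}\le(C_2nk)^{-2k}(\varphi(0)-\min\varphi)\big]\le0.01 .$$

The proof is in Section 6.

*Proof of Theorem 3.* We start with the upper bound. If $\Lambda\ge d$, read every term using $n(d+1)$ gradients. Otherwise, if $d\le\sqrt{n\mu}\,\Lambda$, use Corollary 1 with $\lambda=\alpha$. In the remaining case $\mu\le d^2$, and accelerated variance reduction uses $O((n+\sqrt{n\mu})\ln\frac{n\mu}\epsilon)=O(\Psi\ln(3nd))$ gradients (Lan, Li and Zhou, 2019).

For the lower bound we use three families of instances.

**The term $n$.** Let $f_i(w)=\frac12\|w\|^2-\sigma\mathbf 1[i=i^*]w_1$, where the index $i^*$ and the sign $\sigma$ are uniform. Success requires identifying $\sigma$. An algorithm with expected cost at most $n/100$ makes more than $n/10$ queries with probability at most $0.1$. Its first $n/10$ queries find $i^*$ with probability at most $0.1$. It therefore succeeds with probability at most $0.6$, and $Q\ge n/100$.

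**Setup for the other two families.** Let $W_1,\dots,W_n$ be independent and conditioned to be regular. On unused coordinates, add $\frac\alpha2\|\cdot\|^2$ to every $f_i$. Suppose that the expected cost is at most $nk/400$. Then, on average over $i$, term $i$ receives more than $k/4$ queries with probability at most $0.01$.

For a given $i$, fix the other matrices and stop the algorithm before it exceeds $k/4$ queries to term $i$. Lemma 4 applies to the stopped algorithm. Conditioning on regularity multiplies its probability bounds by at most $1/0.99$.

**The term $n\min\{d,\Lambda\}$.** Let
$$m=k=\min\Big\{d,\Big\lfloor\frac{\Lambda}{2\ln(C_2nd)}\Big\rfloor\Big\}.$$
If $k<20$, then $n\min\{d,\Lambda\}/\ln(3nd)=O(n)$, and the first family suffices.

Otherwise, set $f_i=\frac12x^\top W_ix-\frac1nb^\top x$, where $x$ consists of the first $k$ coordinates. We can take $L=C_1k$ and $\alpha=k/C_1$, so the instance is admissible if $\mu_0\ge C_1^2$. For any $i$, the function $nf$ on these coordinates is $\varphi$ with $P=\sum_{j\ne i}W_j$. Since $\epsilon\le(C_2nk)^{-2k}$, Lemma 4(b) bounds the success probability by $0.03$. Hence $Q\ge nk/400$.

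**The term $\min\{d,\sqrt{n\mu}\,\Lambda\}$.** If $\mu<C_1^2n$, this term is at most $C_1n\min\{d,\Lambda\}$ and is already covered. Otherwise, let
$$\kappa=\sqrt{\frac{\mu}{C_1^2n}},\qquad m_0=\lfloor\Lambda/2\rfloor,\qquad k=\min\{\lfloor d/n\rfloor,\lfloor\kappa(m_0+1)\rfloor\},\qquad m=\min\{m_0,k\}.$$
If $k<20$, the term is $O(n)$, so assume that $k\ge20$.

Set $f_i=\frac12x_i^\top W_ix_i-b^\top x_i$, where $x_1,\dots,x_n$ are disjoint blocks of $k$ coordinates. Take $L=C_1k$ and $\alpha=(m+1)^2/(C_1kn)$. Since $k/(m+1)\le\kappa$, we have $L/\alpha\le\mu$.

Call a block *solved* if its error is at most $e^{-m-5}/(200(m+1))$. By Lemma 4(a), the expected fraction of solved blocks is at most $0.03$. With probability at least $0.94$, at least half of the blocks are therefore unsolved. Every block has initial error at most $C_1/(2(m+1))$. In this event the relative error exceeds $e^{-m-5}/(200C_1)$, which is at least $\epsilon$ when $\epsilon_0$ is small. Hence $Q\ge nk/400=\Omega(\min\{d,\sqrt{n\mu}\,\Lambda\})$. ∎

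Theorem 1 is also nearly optimal in its dependence on $\xi$.

**Proposition 1.** *Let $\xi$ be below a suitable absolute constant. Any algorithm that achieves (4) with $\lambda=1$ and probability $2/3$ on all inputs needs $\Omega(\min\{nd,\ n+d/\xi^2\})$ products in expectation.*

*Proof.* Distinguishing the all-zero input from one with a single term $3I$ takes $\Omega(n)$ products, by the argument for the first family above.

Next let $N=\min\{n,\lfloor c'/\xi^2\rfloor\}$ for a small constant $c'$. Take $N$ independent terms $X_iX_i^\top$, with $X_i$ a $d\times d$ standard Gaussian matrix, and let the other terms be zero. An algorithm with expected cost at most $Nd/20$ makes at most $Nd/2$ products with probability at least $0.9$. Stop it at that budget.

The proof of Lemma 4 shows that, given the answers, $H$ is a known matrix plus independent Wishart matrices. These have dimension and degrees of freedom $p_i$, with $\sum_ip_i\ge Nd/2$. Summing the variances of their entries gives
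$$\mathbb E\big[\|H-B\|_F^2\mid\text{answers}\big]\ge\sum_ip_i^3\ge Nd^3/8 .$$
A nonnegative polynomial of degree four in independent Gaussians falls below $x$ times its mean with probability $O(x^{1/4})$ (Carbery and Wright, 2001). Hence $\|H-B\|\ge\|H-B\|_F/\sqrt d=\Omega(d\sqrt N)$ with probability at least $0.9$. Also $\|H\|=O(Nd)$ with probability at least $0.9$. For small $c'$ these two bounds contradict (4), so the algorithm succeeds with probability at most $0.3$. ∎

## 6 Omitted Proofs

**Proof of Lemma 1.** Let $\Sigma=M(M+\theta I)^{-1}$, so that $\Sigma\preceq I$ and $\operatorname{tr}\Sigma=\operatorname{ed}(M,\theta I)$. By (F1), with probability at least $1-e^{-t}$,
$$\big\|\tfrac1k\Sigma^{1/2}ZZ^\top\Sigma^{1/2}-\Sigma\big\|\le\tfrac12 .$$
Let $x$ be a unit vector with $Z^\top M^{1/2}x=0$. Evaluating the quadratic form above at $(M+\theta I)^{1/2}x$ gives $x^\top Mx\le\frac12(x^\top Mx+\theta)$. Thus $x^\top Mx\le\theta$. With $P$ the projection onto the range of $M^{1/2}Z$, it follows that
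$$\|M-M\langle Z\rangle\|=\|M^{1/2}(I-P)M^{1/2}\|=\|(I-P)M(I-P)\|\le\theta.\qquad∎$$

**Proof of Lemma 2.** Write $B=B_{t-1}$. Fix a term $A_i$ and set
$$M=B^{-1/2}A_iB^{-1/2},\qquad R_j=B^{-1/2}(A_i-A_i\langle Z_j\rangle)B^{-1/2},\qquad\rho=\operatorname{ed}(M,I)=\operatorname{ed}(A_i,B).$$
Then $R_j=M-M\langle B^{1/2}Z_j\rangle$, and $B^{1/2}Z_j$ is standard Gaussian. Almost surely $M=R_0\succeq\dots\succeq R_J=0$. Define $\tau_j,\beta_j,p_j$ for all $j<J$, including levels that the algorithm does not reach. These numbers do not depend on the variables $U_i$.

Since $\min\{1,x\}\le2x/(1+x)$, the eigenvalues of $M$ satisfy
$$\min\{1,\operatorname{tr}M\}\le\sum_a\min\{1,\lambda_a(M)\}\le2\rho.\tag{5}$$

*Good events.* We claim that, except with probability $4nJe^{-\ell}$, the following hold for every term and every $j<J$:

1. $\frac12\operatorname{tr}R_j\le\tau_j\le\frac32\operatorname{tr}R_j$;
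2. $\|R_j\|\le2c_0\operatorname{tr}R_{j-1}/k_j$ if $j\ge1$;
3. $\operatorname{tr}R_j\le2\rho$ if $j\ge1$ and $k_j\ge c_0\rho$.

Item 1 follows from (F2), because the $y_a$ are independent of the $z_a$.

For item 2, condition on $Z_{j-1}$ and assume $R_{j-1}\ne0$, as otherwise there is nothing to prove. By (2), $R_j$ is the residual of $R_{j-1}$ after $k_j-k_{j-1}\ge k_j/2\ge c_0\ell$ fresh Gaussian columns. Apply Lemma 1 with $\theta=2c_0\operatorname{tr}R_{j-1}/k_j$. Its hypothesis holds because $\operatorname{ed}(R_{j-1},\theta I)\le\operatorname{tr}R_{j-1}/\theta=k_j/(2c_0)$.

For item 3, Lemma 1 with $\theta=1$ gives $\|R_j\|\le1$. Since also $R_j\preceq M$, the ordered eigenvalues satisfy $\lambda_a(R_j)\le\min\{1,\lambda_a(M)\}$. Now use (5).

A union bound proves the claim. From here on, condition on Gaussian vectors for which all three items hold.

*Accuracy.* Items 1 and 2 give $\|R_j\|\le\beta_j$ for every $j<J$. If $p_j<1$, then $p_j=\beta_{j'}/\eta$ for some $j'\le j$. Therefore
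$$0\preceq R_j-R_{j+1}\preceq R_{j'}\preceq\eta p_jI .$$
In particular, increments with $p_j=0$ vanish, so $\mathbb E\hat A_i=A_i$.

The increments in (3) with $p_j=1$ are deterministic. Let $Y_i$ be the sum of the remaining weighted increments. Then
$$0\preceq Y_i\preceq J\eta B\preceq\tfrac32J\eta H_t,\qquad\mathbb EY_i\preceq A_i,$$
and the $Y_i$ are independent. Apply (F3) to $H_t^{-1/2}Y_iH_t^{-1/2}$ with $b=\frac32J\eta=0.3\,\xi^2/\ell$. This gives $-\xi H_t\preceq B_t-H_t\preceq\xi H_t$ except with probability $2de^{-\ell}$.

*Cost.* The expected number of deep products for one term is at most $\sum_{j<J}p_jk_{j+1}$. We split this sum into three parts.

- For $j\le1$, item 1 and (5) give $p_j\le\min\{1,3\operatorname{tr}M/\eta\}\le6\rho/\eta$. These levels contribute at most $36q\rho/\eta$.
- For $j\ge2$ with $k_{j-1}<c_0\rho$, we use $k_{j+1}\le4k_{j-1}$. These levels contribute a geometric sum of at most $8c_0\rho$.
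- For every other $j\ge2$, items 1 and 3 give $\tau_{j-1}\le3\rho$. Hence $p_jk_{j+1}\le2k_j\beta_j/\eta\le24c_0\rho/\eta$.

The total is $O((q+J)\rho/\eta)=O(\rho\ell^3/\xi^2)$. Finally, failure of the good events adds at most $nd\cdot4nJe^{-\ell}\le1$ to the expected cost of the round. ∎

**Proof of Lemma 4.** We may fix the algorithm's randomness. By querying $\hat x$ last, orthogonalizing and padding, we may assume that it makes exactly $N=\lfloor k/4\rfloor+1\le k/2$ orthonormal queries whose span contains $\hat x$.

*The state.* At any time, let $V$ be the span of the queries so far, and let $p=\dim V^\perp$. Let $R$ be the Nyström residual of $W$ for $V$. It vanishes on $V$, and $W-R$ is known. We claim that, given the answers, $R$ is a Wishart matrix on $V^\perp$ with $p+m$ degrees of freedom.

This holds initially. For the next query $u\in V^\perp$, write $R=YY^\top$ with $Y$ standard Gaussian. Let $y=Y^\top u$, and let $Y'$ consist of the rows of $Y$ in the directions orthogonal to $u$. With $S=\|y\|^2\sim\chi^2_{p+m}$ and $g=Y'y/\|y\|$, we have
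$$Ru=Su+\sqrt S\,g .$$
Here $g$ is standard Gaussian in dimension $p-1$ and independent of $S$. The new residual is $Y'(I-yy^\top/S)Y'^\top$. It is Wishart with $p+m-1$ degrees of freedom and is independent of $(S,g)$. This proves the claim.

For $x\in V^\perp$, minimizing over the queried directions gives
$$\min_{v\in V}\varphi(x+v)=\tfrac12x^\top Fx-r^\top x+\text{const},$$
where $F$ is the Schur complement of $W+P$ on $V^\perp$. The function $\varphi(x+v)-\frac12x^\top Rx$ is known, so $F-R$ and $r$ are known. Initially $r=b$. At the end $\hat x\in V$, and therefore
$$\mathrm{err}\ge\tfrac12r^\top F^{-1}r.\tag{6}$$
For the next query $u$, decompose $r=au+r_\perp$ and $Fu=\sigma u+h$, with $r_\perp,h\perp u$. Eliminating the direction $u$ replaces $r$ by
$$r'=r_\perp-ah/\sigma.\tag{7}$$

*Part (a).* Here $F=R$, so $r'=r_\perp-ag/\sqrt S$. We use the following inequality for a standard Gaussian vector $g$ in dimension $\nu>4$:
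$$\mathbb E\|v+g\|^{-2}\le(\|v\|^2+\nu-4)^{-1}.\tag{8}$$
To verify it, recall that $\|v+g\|^2$ is $\chi^2_{\nu+2\Pi}$, where $\Pi$ is Poisson with mean $\|v\|^2/2$. The left side of (8) is thus $\mathbb E\frac1{\nu-2+2\Pi}$, and
$$(\nu-4+\|v\|^2)\,\mathbb E\frac1{\nu-2+2\Pi}=\mathbb E\frac{\nu-4}{\nu-2+2\Pi}+\mathbb E\frac{2\Pi}{\nu-4+2\Pi}\le1 .$$

Apply (8) after rescaling, with $\nu=p-1$. The resulting bound is concave in $S$, so Jensen's inequality gives, conditionally on the past,
$$\mathbb E\|r'\|^{-2}\le\mathbb E\frac1{\|r_\perp\|^2+a^2(p-5)/S}\le\frac{p+m}{p-5}\,\|r\|^{-2}.$$
Before each query $p-5\ge k/2$, so the factor on the right is at most $e^{2(m+5)/k}$. After $N$ queries, $\mathbb E\|r\|^{-2}\le e^{m+5}$.

Given the answers, $\|r\|^2/(r^\top R^{-1}r)$ is $\chi^2_{m+1}$. By (6), $\mathbb E[1/\mathrm{err}]\le2(m+1)e^{m+5}$. Markov's inequality proves (a).

*Part (b).* Given the past and $S$, the number $\sigma$ is fixed, and by (7) the vector $r'$ is Gaussian with covariance $(a^2S/\sigma^2)I$. A Gaussian with unit variance lies in a given interval of length $2x$ with probability at most $x$. Hence, except with probability $0.01$, every step satisfies
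$$\|r'\|\ge\frac{|a|\sqrt S}{100k\sigma}.\tag{9}$$

Suppose also that $W$ is regular. The eigenvalues of a Schur complement lie between the extreme eigenvalues of the original positive definite matrix. Thus $S\ge k/C_1$, and the eigenvalues of $F$ lie in $[nk/C_1,\,C_1nk]$. In particular, $\sigma\le C_1nk$ and $\|h\|/\sigma\le C_1^2$. By (7) and (9),
$$\|r\|\le\|r'\|+(1+C_1^2)|a|\le C_3nk^{3/2}\|r'\|$$
for an absolute constant $C_3\ge1$. The final vector therefore has $\|r\|^2\ge(C_3nk^{3/2})^{-k}$.

By (6), $\mathrm{err}\ge\|r\|^2/(2C_1nk)$, while $\varphi(0)-\min\varphi\le C_1/(2nk)$. Their ratio exceeds $(C_2nk)^{-2k}$ for a large enough $C_2$. ∎

## 7 Conclusion and Open Problems

For quadratic finite sums, independence from the condition number costs only $\tilde O(n+d)$ stochastic gradients, and Theorem 3 gives the full complexity up to powers of $\ln(nd)$. The same technique gives a projection-free method with polylogarithmic dependence on the accuracy for objectives with stable Hessians.

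Our results do not cover smooth objectives without Hessian stability, and we do not claim that the dependence on $s$ is optimal. It also remains open whether the logarithmic factors can be removed, and whether $\tilde O(n+d)$ products suffice with much less than $d^2$ memory.

## Appendix A: Gradients in Place of Products

Suppose that every $f_i$ has an $L_2$-Lipschitz Hessian, with $L_2$ known. We show that the oracle bounds of Theorem 2 hold using stochastic gradients alone.

Fix $w$, and set $\nu=\lambda/(20nd)$ and $A_i=\frac1n\nabla^2f_i(w)+\nu I$. Then $\nu I\preceq A_i\preceq2LI$. The shift increases $H$ by a factor of at most $21/20$ and increases $d_\lambda$ by at most $1$. For a unit vector $u$ and a step $h>0$, the vector
$$\frac{\nabla f_i(w+hu)-\nabla f_i(w)}{nh}+\nu u$$
is a deterministic function of $u$, and it is within $L_2h$ of $A_iu$.

Run Algorithm 1 on these approximate products, with $\xi=\frac18$ and two changes.

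1. Query normalized versions of the $y_a$, and query the Gram–Schmidt basis $V_j$ of $Z_j$. If $Y$ is the matrix of answers for $V_j$, replace $A_i\langle Z_j\rangle$ by $Y\big(\frac12(V_j^\top Y+Y^\top V_j)\big)^{-1}Y^\top$.
2. Add $\eta/n$ to every computed $\tau_j$.

The Nyström matrix depends only on the range of $Z_j$, and $V_j^\top A_iV_j\succeq\nu I$. So if $\sqrt dL_2h\le\nu/2$, the replacement has error $\zeta=O(\sqrt dL_2hL^2/\nu^2)$ in spectral norm.

Assume inductively that $\frac34H_{t-1}\preceq B_{t-1}\preceq\frac54H_{t-1}$. Except with probability $qe^{-\ell}$, all $\|y_a\|^2$ are $O((d+\ell)/\lambda)$. A larger constant in $\ell$ absorbs this probability. We can therefore choose $h$ from the known parameters so that two conditions hold:

- every modified $\tau_j$ exceeds its exact value by an amount in $[\frac\eta{2n},\frac{2\eta}n]$;
- $2n^2dJ\zeta\le\lambda/8$.

The modified $\tau_j$ still do not depend on the $U_i$, and they still satisfy the lower bound in item 1 of the proof of Lemma 2. The accuracy argument thus applies to the estimator built from exact Nyström matrices and the modified probabilities. In the cost argument, the excess in $\tau_j$ adds only $O((q+J)/n)$ expected products per term.

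Every $p_j$ is now at least $1/(nd)$. The computed $B_t$ therefore differs from that estimator by at most $2n^2dJ\zeta\le\lambda/8$ in norm. It follows that $\frac34H_t\preceq B_t\preceq\frac54H_t$, which completes the induction. (If a failure ever produces a $B_t$ that is not positive definite, return $\lambda I$.) The final matrix is within a factor $1\pm\frac12$ of $\nabla^2f(w)+\lambda I$, as Theorem 2 requires. The query bounds do not depend on $h$ or $L_2$. ∎

## Appendix B: Proof of Lemma 3

Let $\mathcal U_0$ be the unit ball. At step $t$, let $u_t$ be the centroid of $\mathcal U_{t-1}$, and let $v_t$ minimize $u_t^\top v$ over $\mathcal K$. If $v_t=0$, return it. Otherwise set
$$\mathcal U_t=\{u\in\mathcal U_{t-1}:v_t^\top u\ge v_t^\top u_t\}.$$
Each step retains at most a $1-1/e$ fraction of the volume (Grünbaum, 1960). Put $\theta=\zeta/(4r^2)$. After $N=O(d\ln\frac1\theta)$ steps, $\operatorname{vol}\mathcal U_N<\theta^d\operatorname{vol}\mathcal U_0$.

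Return the point $\hat v$ of least norm in the convex hull of $v_1,\dots,v_N$. We may assume that $\hat v\ne0$. The direction $\hat u=\hat v/\|\hat v\|$ satisfies $v_t^\top\hat u\ge\|\hat v\|$ for every $t$. By the volume bound, some point $u\in(1-\theta)\hat u+\theta\,\mathcal U_0$ was removed at some step $t$. Therefore
$$(1-\theta)\|\hat v\|-\theta r\le v_t^\top u<v_t^\top u_t\le\min_{v\in\mathcal K}\|v\| .$$
Thus $\|\hat v\|$ exceeds the minimum norm by at most $2\theta r$, and $\|\hat v\|^2$ exceeds the minimum squared norm by at most $4\theta r^2=\zeta$. ∎

The argument needs only a constant reduction in volume at each step. Approximate centroids (Bertsimas and Vempala, 2004) therefore give a randomized polynomial-time implementation.
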